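# Which Sets of Valuations Can a Possibilistic Normal Program Describe?

Claude

*Autonomous unpublished manuscript*

## Abstract

The answer sets of a classical normal program form an antichain, and every antichain arises in this way. We find the corresponding result for possibilistic answer set programming under the semantics of Bauters, Schockaert, De Cock and Vermeir, where a finite program may have a continuum of answer sets. We consider finite propositional normal programs, without constraints, classical negation or disjunction. A non-empty closed set of valuations is the set of answer sets of such a program exactly when three conditions hold. It must be invariant under the symmetric rescalings of certainty degrees that fix some finite scale. Between any two members, the largest gain in certainty must equal the largest loss. Finally, any three pairwise intersecting balls around members, in the supremum metric, must contain a common member. We also characterize the sets that can be described with auxiliary atoms, and we show that deciding whether given auxiliary atoms can be eliminated is $\Pi_2^P$-complete.

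## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz, 1988). What can be described in this way is known precisely. A family of subsets of a finite non-empty vocabulary is the family of answer sets of a normal program over that vocabulary iff it is an antichain (Eiter et al., 2013; see also Strass, 2014).

Possibilistic ASP (PASP) adds a certainty to each rule, and its answer sets assign a certainty to each atom (Nicolas et al., 2006). Bauters et al. (2010) proposed a semantics for PASP in which '$not\ a$' holds to the degree that $a$ is not certain. They observed that a program may then have infinitely many answer sets. For example, consider the program $P_1$:

$$\begin{array}{ll}
\mathbf{1:}\ drive \leftarrow not\ train \qquad & \mathbf{1:}\ train \leftarrow not\ drive\\
\mathbf{0.5:}\ late \leftarrow train & \mathbf{1:}\ walk \leftarrow train\\
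\mathbf{0.5:}\ walk \leftarrow . &
\end{array}$$

We either drive or take the train. Taking the train makes it somewhat certain that we are late. It also makes it certain that we have to walk, which we may have to do anyway. For every $t\in[0,1]$ this program has the answer set

$$\{drive^{t},\ train^{1-t},\ late^{\min(1-t,\,0.5)},\ walk^{\max(1-t,\,0.5)}\},$$

so its answer sets form a broken line in a four-dimensional cube. If we omit the atom $train$, the resulting valuations are still pairwise incomparable, and the classical result suggests that some program over the other three atoms describes them. As we will see, no such program exists.

In this paper we ask which subsets of the cube do occur. Although the semantics only compares degrees and reverses their order, the answer is metric. Apart from being non-empty, closed and invariant under rescaling, the set must satisfy a quantitative form of the antichain property, which we call balance, and an intersection property for three balls. The necessity of these conditions follows from standard fixpoint arguments. Our main contribution is their sufficiency: from these conditions alone we recover a program, without auxiliary atoms and with weights in the prescribed scale.

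Section 2 recalls PASP and the metric notions that we need. Section 3 introduces the conditions, proves that they are necessary and states the characterization. Section 4 translates them into properties of the cuts of valuations, from which Section 5 builds a program. In Section 6 we determine what auxiliary atoms add and how hard it is to decide whether they are needed. We end with related work and conclusions.

## 2 Preliminaries

### 2.1 Possibilistic ASP (PASP)

Let $\mathcal A$ be a finite non-empty set of atoms. By a *literal* we mean an atom $a$ or a *naf-atom* $not\ a$. These two are each other's *complement*, and $\bar\ell$ denotes the complement of $\ell$. A *valuation* is a function $V:\mathcal A\to[0,1]$, extended to literals by $V(not\ a)=1-V(a)$.

A *program* over $\mathcal A$ is a finite set of rules

$$\mathbf{c:}\ a_0\leftarrow a_1,\dots,a_m,\ not\ a_{m+1},\dots,not\ a_n$$

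with atoms in $\mathcal A$ and weights $c\in[0,1]$. For a program $P$ and a valuation $V$, let $F_P(V)$ be the least valuation $U$ such that every rule satisfies

$$U(a_0)\ge\min\big(c,\,U(a_1),\dots,U(a_m),\,V(not\ a_{m+1}),\dots,V(not\ a_n)\big).$$

This is the least fixpoint $(P^V)^\star$ of the possibilistic reduct. The valuation $V$ is an *answer set* of $P$ iff $F_P(V)=V$ (Bauters et al., 2010, Propositions 5 and 6). We write $AS(P)\subseteq[0,1]^{\mathcal A}$ for the set of all answer sets.

Unfolding the least fixpoint expresses $F_P(V)(a)$ as a maximum over the derivation trees of $a$. Hence $F_P(V)(a)$ is the maximum of finitely many expressions

$$\min\big(c,\,V(not\ b_1),\dots,V(not\ b_n)\big), \tag{1}$$

where $c$ is a weight of $P$ and the expressions depend only on $P$ and $a$. An empty maximum is $0$. In particular, $F_P$ is continuous and antitone.

A *scale* is a finite set $C\subseteq[0,1]$ that contains $0$, $\frac12$ and $1$ and is closed under $c\mapsto1-c$. The weights of any program lie in some scale. The values in its answer sets need not lie in that scale.

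### 2.2 Distances and Balls

For valuations $V$ and $W$ let

$$\delta(V,W)=\max\Big(0,\ \max_{a\in\mathcal A}\,(V(a)-W(a))\Big),\qquad d(V,W)=\max\big(\delta(V,W),\delta(W,V)\big).$$

Thus $\delta(V,W)$ is the largest loss of certainty when we pass from $V$ to $W$, and $d$ is the supremum metric.

A set $S$ of valuations has the *$m$-ball property* if, for all $V_1,\dots,V_m\in S$ and $r_1,\dots,r_m\ge0$ with $d(V_u,V_v)\le r_u+r_v$ for all $u,v$, some $W\in S$ satisfies $d(W,V_u)\le r_u$ for all $u$. Repetitions are allowed, so this property implies the same property for smaller $m$. If it holds for arbitrary families of balls, $S$ is called *hyperconvex* (Aronszajn and Panitchpakdi, 1956). The cube $[0,1]^{\mathcal A}$ is hyperconvex, because pairwise intersecting closed subintervals of $[0,1]$ have a common point.

## 3 The shape of possibilistic answer sets

Our first condition expresses that certainty degrees are qualitative. What matters about a degree is how it compares with the weights, with other degrees and with their complements.

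**Definition 1.** *Let $C$ be a scale. A $C$-rescaling is a non-decreasing map $h:[0,1]\to[0,1]$ such that $h(1-t)=1-h(t)$ for all $t$ and $h(c)=c$ for all $c\in C$. A set $S$ of valuations is $C$-ordinal if $h\circ V\in S$ for every $V\in S$ and every bijective $C$-rescaling $h$.*

If $S$ is $C$-ordinal and (topologically) closed, then $h\circ V\in S$ for *every* $C$-rescaling $h$. Indeed, let $g$ be the piecewise linear map that interpolates $h$ at the elements of $C$ and the values $V(\ell)$. For $0<\varepsilon<1$ the map $(1-\varepsilon)g+\varepsilon\,\mathrm{id}$ is a bijective $C$-rescaling, and we can let $\varepsilon$ tend to $0$.

Our second condition says that a loss of certainty is always matched by an equal gain.

**Definition 2.** *A set $S$ of valuations is balanced if $\delta(V,W)=\delta(W,V)$ for all $V,W\in S$.*

A set of $\{0,1\}$-valued valuations is balanced iff it is an antichain. In general, balance is stronger.

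**Example 1.** Let $V_t$ be the answer set of $P_1$ with parameter $t$, restricted to $drive$, $late$ and $walk$. The set $\{V_t\mid t\in[0,1]\}$ is a closed $\{0,\frac12,1\}$-ordinal antichain. It is isometric to $[0,1]$ and hence hyperconvex. It is not balanced, since $\delta(V_1,V_0)=1$ and $\delta(V_0,V_1)=\frac12$.

**Proposition 1.** *Let $P$ be a program with weights in a scale $C$. Then $AS(P)$ is non-empty, closed, $C$-ordinal, balanced and hyperconvex.*

*Proof.* The set $AS(P)$ is closed because $F_P$ is continuous. By (1), $F_P(h\circ V)=h\circ F_P(V)$ for every $C$-rescaling $h$, so $AS(P)$ is $C$-ordinal. Also by (1),

$$\delta(F_P(V),F_P(W))\le\delta(W,V).$$

For answer sets $V$ and $W$, this inequality and the one with $V$ and $W$ exchanged give balance.

The same two inequalities show that $F_P$ does not increase $d$. Hence $F_P$ maps every closed ball around an answer set into itself. The intersection of pairwise intersecting balls of this kind is a non-empty product of closed intervals, and by Brouwer's theorem it contains a fixpoint of $F_P$. This proves hyperconvexity. Applying Brouwer's theorem to the whole cube shows that $AS(P)\ne\emptyset$. $\square$

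In particular, no program describes the set in Example 1. Our main result is that there are no further obstacles, and that only three balls need to be considered.

**Theorem 1.** *Let $C$ be a scale and let $S\subseteq[0,1]^{\mathcal A}$. The following are equivalent.*

1. *$S=AS(P)$ for a program $P$ over $\mathcal A$ with weights in $C$.*
2. *$S$ is non-empty, closed, $C$-ordinal, balanced and hyperconvex.*
3. *$S$ is non-empty, closed, $C$-ordinal and balanced, and it has the 3-ball property.*

Proposition 1 shows that the first statement implies the second, which clearly implies the third. The remaining implication is proved in Sections 4 and 5.

Before turning to it, we show that three cannot be lowered to two. By *doubling* a set of valuations we mean adding, for each atom $a$, a new atom with value $1-V(a)$. Doubling preserves distances, closedness and $C$-ordinality, and its result is always balanced.

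**Example 2.** For $x\in[0,1]^3$ let $g(x)=\min_{u\ne v}(x_u+x_v)$, and let $S=\{x\mid g(x)=1\}$. This set is closed. It is $\{0,\frac12,1\}$-ordinal, since membership only depends on how each $x_u$ compares with each $1-x_v$. The balls of radius $\frac14$ around $(1,\frac12,\frac12)$, $(\frac12,1,\frac12)$ and $(\frac12,\frac12,1)$ meet only in $(\frac34,\frac34,\frac34)\notin S$. Thus the 3-ball property fails.

To verify the 2-ball property, let $x,y\in S$ and $d(x,y)\le r+r'$. The intersection of the two balls in the cube is convex. It contains a point of the segment from $x$ to $y$, where $g\ge1$ because $g$ is concave. It also contains the point $z$ given by $z_u=\max(0,x_u-r,y_u-r')$.

Any two pairs of indices overlap, so there are $u$ and $v,w\ne u$ with $x_u+x_v=y_u+y_w=1$. As $z_v\le\min(1,x_v+r)$ and $z_w\le y_w+r'$, each of the three possible values of $z_u$ gives $g(z)\le1$. By continuity, the intersection contains a point with $g=1$. Doubling $S$ therefore gives a non-empty, closed, ordinal and balanced set with the 2-ball property that no program describes.

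## 4 From distances to cuts

Throughout this section, $S$ satisfies the third statement of Theorem 1. A rule is sensitive to which literals reach a given threshold. A distance, on the other hand, only records how far the literal that moves most has moved. We bridge this difference by showing that the metric conditions remain valid when valuations are replaced by boxes, which only prescribe which literals reach certain thresholds.

### 4.1 Cuts and Boxes

The open intervals between consecutive elements of $C$ are called *levels*. We number them $-k,\dots,-1,1,\dots,k$ from left to right. The positive levels thus lie above $\frac12$, and level $-i$ is the mirror image of level $i$ under $t\mapsto1-t$.

**Definition 3.** *The cut of a valuation $V$ at $t$ is the set of literals $V[t]=\{\ell\mid V(\ell)\ge t\}$. For each level $i$, let*

$$K_i=\{V[t]\mid V\in S,\ t\text{ in level }i\}.$$

*We write $K_{\ge i}$ and $K_{\le i}$ for the union of the $K_j$ with $j\ge i$ and $j\le i$, respectively.*

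For a set $A$ of literals, $A^+$ is the set of its atoms and $A^-$ the set of its naf-atoms. We call $A$ *consistent* if it contains no two complementary literals. All members of $K_{\ge1}$ are consistent. Let $A^*=\{\ell\mid\bar\ell\notin A\}$. The map $A\mapsto A^*$ is an involution that reverses inclusion. For consistent $A$ and $B$, the union $A\cup B$ is consistent iff $A\subseteq B^*$.

A number $t\in[0,1]\setminus C$ is *generic* for $V$ if it differs from all values $V(\ell)$. In that case $V[1-t]=V[t]^*$. Any $t\notin C$ can be lowered slightly to a generic number without changing $V[t]$, so $K_{-i}=\{A^*\mid A\in K_i\}$.

**Definition 4.** *Let $(p,q)$ be a non-empty open interval contained in a level $i\ge1$, and let $A\in K_i$. The simple box with gap $(p,q)$ and cut $A$ is*

$$Q(A,p,q)=\{V\mid V(\ell)\ge q\text{ for }\ell\in A,\text{ and }V(\ell)\le p\text{ for }\ell\notin A\}.$$

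*A box is a non-empty intersection of one or more simple boxes, finite in number, with pairwise disjoint gaps.*

In other words, $Q(A,p,q)$ consists of the valuations whose cut is $A$ throughout $(p,q)$.

Every simple box meets $S$. To see this, write $A=V[t]$ with $V\in S$ and $t$ in the level $(\alpha,\beta)\supseteq(p,q)$. Let $h$ be the $C$-rescaling that sends $(\alpha,t)$ to $\alpha$ and $[t,\beta)$ to $\beta$, acts symmetrically on the mirror level, and is the identity elsewhere. Then $h\circ V\in S\cap Q(A,p,q)$.

A box $Q$ is a product of closed intervals $Q(a)$, one for each atom. These intervals avoid the gaps of $Q$ and their mirror images. For $Q=Q(A,p,q)$, the interval $Q(a)$ is $[q,1]$ if $a\in A$, it is $[0,1-q]$ if $not\ a\in A$, and it is $[1-p,p]$ otherwise. For boxes $Q$ and $Q'$ let

$$\delta(Q,Q')=\min_{V\in Q,\,V'\in Q'}\delta(V,V')=\max\Big(0,\ \max_a\big(\min Q(a)-\max Q'(a)\big)\Big).$$

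This is the largest value of $\delta$ between a simple box used in $Q$ and one used in $Q'$. For simple boxes $Q=Q(A,p,q)$ and $Q'=Q(B,p',q')$, the description of the intervals shows that $\delta(Q,Q')$ is the maximum of $0$ and those of the following numbers that apply:

$$\begin{array}{ll}
q+q'-1\quad & \text{if some atom } a\in A \text{ has } not\ a\in B,\\
q-p' & \text{if } A^+\not\subseteq B,\\
q'-p & \text{if } B^-\not\subseteq A.
\end{array}\tag{2}$$

In particular,

$$A\subseteq B\text{ and }q'\le p\quad\Longrightarrow\quad\delta(Q,Q')=\delta(Q',Q)=0,\text{ that is, }Q\cap Q'\ne\emptyset.\tag{3}$$

The next lemma is the central step of the proof.

**Lemma 1.** *Let $Q_1,\dots,Q_m$, with $1\le m\le3$, be boxes that meet $S$. Let $r_1,\dots,r_m\ge0$ satisfy $\delta(Q_u,Q_v)\le r_u+r_v$ for all $u<v$. Then there are $V_u\in S\cap Q_u$ and $W\in S$ with $d(W,V_u)\le r_u$ for all $u$.*

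*Proof.* By compactness there is a least $e\ge0$ for which some $V_u\in S\cap Q_u$ satisfy

$$\delta(V_u,V_v)\le r_u+r_v+2e\qquad\text{for all }u<v.$$

By balance, the same inequalities hold for $d$. The 3-ball property gives $W\in S$ with $d(W,V_u)\le r_u+e$ for all $u$. It remains to show that $e=0$.

Suppose that $e>0$. We move each $V_u$ slightly towards $W$ and then rescale it back into its box. Choose $\varepsilon>0$ smaller than $e$ and smaller than half the length of every gap involved. The 2-ball property gives $U_u\in S$ with

$$d(U_u,V_u)\le\varepsilon,\qquad d(U_u,W)\le r_u+e-\varepsilon.$$

Let $h_u$ send each point of a gap of $Q_u$, or of the mirror image of such a gap, to the nearer endpoint of that interval. Midpoints and all other points are left fixed. This is a $C$-rescaling, so $V'_u=h_u\circ U_u$ belongs to $S$. By the choice of $\varepsilon$, it also belongs to $Q_u$.

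We claim that for every atom $a$,

$$V'_u(a)\le U_u(a)\quad\text{or}\quad V'_u(a)=\min Q_u(a).$$

Indeed, if $V'_u(a)>U_u(a)$, then $U_u(a)$ lies in the upper half of a gap or mirrored gap $(x,y)$, and $V'_u(a)=y$. The interval $Q_u(a)$ contains $y$ and avoids $(x,y)$, so $y$ is its minimum.

Since $\min Q_u(a)\le V_u(a)$, the claim shows that $V'_u(a)-W(a)\le r_u+e$, and that this bound improves by $\varepsilon$ unless $V'_u(a)=\min Q_u(a)$. Symmetrically, $W(a)-V'_v(a)\le r_v+e$, and this bound improves by $\varepsilon$ unless $V'_v(a)=\max Q_v(a)$.

Now let $u<v$. If both exceptions occur, then $V'_u(a)-V'_v(a)\le\delta(Q_u,Q_v)\le r_u+r_v$. So in every case

$$V'_u(a)-V'_v(a)\le r_u+r_v+2e-\varepsilon.$$

This contradicts the minimality of $e$. $\square$

A first consequence is that membership of $S$ can be tested one cut at a time.

**Lemma 2.** *Every box meets $S$. Moreover, a valuation $V$ belongs to $S$ if, for each level $i\ge1$, we have $V[t]\in K_i$ for all but finitely many $t$ in level $i$.*

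*Proof.* We use induction on the number of gaps, the case of one gap having been treated above. A box with several gaps is the intersection of two boxes $Q_1$ and $Q_2$ with fewer gaps. As they intersect, $\delta(Q_1,Q_2)=0$. Lemma 1 with $r_1=r_2=0$ gives a member of $S\cap Q_1\cap Q_2$.

The numbers $t>\frac12$ that are generic for $V$ form finitely many disjoint open intervals, on each of which $V[t]$ is constant. These intervals and cuts define a box containing $V$. A valuation is determined by its cuts at all but finitely many $t>\frac12$, so this box is $\{V\}$. $\square$

A second consequence is that the naf-atoms of a cut control its atoms.

**Lemma 3.** *Let $j\ge i$ be levels of either sign, and let $A\in K_j$ and $B\in K_i$. If $A^-\subseteq B$, then $A\subseteq B$.*

*Proof.* For boxes $Q$ and $Q'$, Lemma 1 with $r_1=\delta(Q,Q')$ and $r_2=0$ gives $V\in Q$ and $V'\in Q'$ with $d(V,V')\le\delta(Q,Q')$. Hence $\delta(Q',Q)\le\delta(Q,Q')$, and by symmetry these two numbers are equal.

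First let $j\ge i\ge1$. Choose $Q=Q(A,p,q)$ and $Q'=Q(B,p',q')$ with $q'<p$, so that

$$q+q'-1>q-p'>0>q'-p.$$

Using (2) to determine when $\delta(Q,Q')$ and $\delta(Q',Q)$ equal $q+q'-1$, and when they equal $0$, we obtain:

(a) some atom $a\in A$ has $not\ a\in B$ iff some atom $a\in B$ has $not\ a\in A$;

(b) $A^+\subseteq B$ iff $A^-\subseteq B$.

Statement (b) proves the lemma in this case. Statement (a) is symmetric, so it holds for any two members of $K_{\ge1}$.

Next let $j\ge1$ and $i\le-1$, and write $B=D^*$ with $D\in K_{-i}$. The assumption says that no atom $a\in D$ has $not\ a\in A$. By (a), no atom $a\in A$ has $not\ a\in D$. That is, $A^+\subseteq B$.

Finally let $-1\ge j\ge i$. Write $A=D^*$ and $B=E^*$ with $D\in K_{-j}$ and $E\in K_{-i}$. The assumption says that $E^+\subseteq D$. As $-i\ge-j\ge1$, statement (b) gives $E\subseteq D$, and so $A\subseteq B$. $\square$

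### 4.2 Joins of Cuts

We now show that consistent cuts can be combined in a least way, even if they come from different levels. An *upper bound* of a family $\mathcal X$ of sets of literals is a set that contains $\bigcup\mathcal X$. Families may be empty.

**Lemma 4.** *Let $i\ge1$, let $\mathcal X\subseteq K_{\ge i}$ have a consistent union, and let $\mathcal Y\subseteq K_1\cup\dots\cup K_i$ consist of upper bounds of $\mathcal X$. Assume that $i=1$ or that $\bigcup\mathcal Y$ is consistent. Assume also that*

*(a) $|\mathcal X|+|\mathcal Y|\le3$, or*

*(b) $\mathcal X$ and $\mathcal Y$ each consist of two members of $K_i$.*

*Then $\mathcal X$ has an upper bound in $K_i$ that is contained in every member of $\mathcal Y$.*

*Proof.* (a) The case $\mathcal X=\mathcal Y=\emptyset$ is trivial. Fix $t$ in level $i$. For each member of $\mathcal X$ choose a point $s>t$, and for each member of $\mathcal Y$ a point $s<t$, in a positive level at which that member is a cut. A set in both families is treated twice. If $i=1$, choose the points for $\mathcal Y$ strictly closer to $\frac12$ than to $t$.

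Give each member the simple box with gap $(s-\eta,s+\eta)$ and the radius $r=|s-t|$. Here $\eta>0$ is so small that the gaps lie in their levels, that $\eta\le r$ for all members, and that $s+\eta-\frac12\le r$ for the members of $\mathcal Y$ if $i=1$.

We check the hypothesis of Lemma 1. Between a member of $\mathcal X$ and a member of $\mathcal Y$, the value of $\delta$ is $0$ by (3). For two members of the same family, with points $s,s'$ and radii $r,r'$, the last two numbers in (2) are at most

$$|s-s'|+2\eta\le|s-s'|+2\min(r,r')=r+r'.$$

The first number in (2) can only apply to two members of $\mathcal Y$ with $i=1$. It then equals $(s+\eta-\frac12)+(s'+\eta-\frac12)\le r+r'$.

The valuation $W\in S$ provided by Lemma 1 has $W(\ell)\ge t+\eta$ whenever $\ell$ belongs to a member of $\mathcal X$. It has $W(\ell)\le t-\eta$ whenever $\ell$ is missing from a member of $\mathcal Y$. So $W[t]$ is as required.

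(b) Let $\mathcal X=\{A_1,A_2\}$ and $\mathcal Y=\{B_1,B_2\}$. We accommodate these four sets in two boxes. Choose $t$ and $0<\eta<\rho$ such that $(t-\eta,t+2\rho)$ lies in level $i$, taking $t=\frac12+\rho$ if $i=1$. For $u=1,2$ let

$$Q_u=Q(A_u,t,t+2\rho)\cap Q(B_u,t-\eta,t).$$

These sets are non-empty by (3), so they are boxes, and they meet $S$ by Lemma 2.

We have $\delta(Q_1,Q_2)\le2\rho$. Indeed, by (2) the pair $A_1,A_2$ contributes at most $2\rho$, and by (3) the mixed pairs contribute $0$. The pair $B_1,B_2$ contributes at most $\eta$ if its union is consistent. Otherwise $i=1$, and it contributes at most $2t-1=2\rho$.

Lemma 1 with $r_1=r_2=\rho$ gives $W\in S$ with values at least $t+\rho$ on $A_1\cup A_2$ and at most $t+\rho-\eta$ outside $B_1\cap B_2$. So $W[t+\rho]$ is as required. $\square$

**Lemma 5.** *Let $i\ge1$ and let $\mathcal X\subseteq K_{\ge i}$ have a consistent union. Then $\mathcal X$ has an upper bound $J_i(\mathcal X)\in K_i$ that is contained in every upper bound of $\mathcal X$ in $K_{\le i}$.*

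*Proof.* We first disregard the negative levels. Call an upper bound in $K_i$ a *join at level $i$* if it is contained in every upper bound in $K_1\cup\dots\cup K_i$. A join is unique if it exists, and we denote it by $J_i(\mathcal X)$. Call $\mathcal X$ *small* if it has at most one member or consists of two members of $K_i$. Lemma 4 gives the following.

($\dagger$) If $\mathcal X$ is small, $B_1,B_2\in K_i$ are upper bounds of $\mathcal X$, and $i=1$ or $B_1\cup B_2$ is consistent, then $\mathcal X$ has an upper bound in $K_i$ contained in $B_1\cap B_2$.

A family that is not small has a subfamily $\mathcal X_0$ consisting either of one member outside $K_i$ or of two members of $K_i$. A *reduction step* replaces $\mathcal X_0$ by its join at level $i$. This does not change the upper bounds in $K_1\cup\dots\cup K_i$. It decreases the number of members plus the number of members outside $K_i$. It therefore suffices to show that small families have joins and that reduction steps keep the union consistent.

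*The case $i=1$.* By Lemma 4(a) with $\mathcal Y=\emptyset$, any family of at most three members of $K_{\ge1}$ with a consistent union has an upper bound in $K_1$. A small family thus has an upper bound in $K_1$, and by ($\dagger$) a minimal one is a join.

In a reduction step, let $A$ be any other member of the family. Then $\mathcal X_0\cup\{A\}$ has an upper bound in $K_1$, which is consistent and contains $J_1(\mathcal X_0)\cup A$. Since an inconsistency involves only two literals, the union remains consistent.

*The case $i>1$.* Let $\mathcal X$ be small. By Lemma 4(a), it has an upper bound in $K_i$ contained in $J_1(\mathcal X)$. Let $Z$ be a minimal one, and let $B$ be any upper bound in $K_1\cup\dots\cup K_i$. By Lemma 4(a) again, $B$ contains an upper bound $B'\in K_i$.

The set $B'$ is a cut of a member of $S$, so it is contained in a cut $B''\in K_1$ of the same valuation. Then $Z\subseteq J_1(\mathcal X)\subseteq B''$, which shows that $Z\cup B'$ is consistent. By ($\dagger$) and the minimality of $Z$, we obtain $Z\subseteq B'\subseteq B$. Thus $Z$ is a join.

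For general $\mathcal X$, the consistent set $J_1(\mathcal X)$ remains an upper bound after each reduction step, so the union remains consistent.

*The negative levels.* An upper bound of $\mathcal X$ at a negative level has the form $D^*$ with $D\in K_{\ge1}$. Then $\mathcal X\cup\{D\}$ has a consistent union. The consistent set $J_1(\mathcal X\cup\{D\})$ contains both $J_i(\mathcal X)$ and $D$, and so $J_i(\mathcal X)\subseteq D^*$. $\square$

## 5 The canonical program

In classical ASP, an antichain is realized by deriving each atom of an intended answer set from the absence of all atoms outside it (Eiter et al., 2013). We apply this idea to every cut at every level.

**Definition 5.** *Let $S$ satisfy the third statement of Theorem 1, and let $\beta_i\in C$ be the right endpoint of level $i$. The canonical program $P_S$ consists of the rules*

$$\boldsymbol{\beta_i}\mathbf{:}\ a\leftarrow A^-$$

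*for all levels $i$ of either sign, all $A\in K_i$ and all atoms $a\in A$.*

**Example 3.** Let $C=\{0,\frac12,1\}$ and $S=\{\{a^t,b^{1-t}\}\mid\frac12\le t\le1\}$. Then $K_1$ consists of $\emptyset$ and $\{a,not\ b\}$, while $K_{-1}$ consists of $\{a,not\ b\}$ and the set of all four literals. Apart from redundant rules, $P_S$ is

$$\mathbf{1:}\ a\leftarrow not\ b\qquad\qquad\mathbf{0.5:}\ b\leftarrow not\ a,\ not\ b.$$

Its answer sets are the solutions of $V(a)=1-V(b)$ and $V(b)=\min(\frac12,V(b),1-V(b))$. These are exactly the members of $S$.

**Proposition 2.** *If $S$ is non-empty, closed, $C$-ordinal and balanced, and has the 3-ball property, then $AS(P_S)=S$.*

*Proof.* Write $F$ for $F_{P_S}$. The bodies in $P_S$ contain only naf-atoms. So for every valuation $V$, every atom $a$ and every $t$ in level $i$,

$$a\in F(V)[t]\iff\text{some }A\in K_{\ge i}\text{ has }a\in A\text{ and }A^-\subseteq V[t].\tag{4}$$

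Let $V\in S$. By Lemma 3, the right-hand side of (4) implies $a\in V[t]$. The converse follows by taking $A=V[t]$. Hence $F(V)=V$.

Conversely, suppose that $F(V)=V$. We will find $W\in S$ with $V(a)\le W(a)$ for every atom $a$. This suffices: as $F$ is antitone and fixes $W$, we then have $W=F(W)\le F(V)=V$, so $V=W\in S$.

For $t>\frac12$ generic for $V$ and in level $i$, let

$$\mathcal X_t=\{A\in K_{\ge i}\mid A\subseteq V[t]\},\qquad Z_t=J_i(\mathcal X_t).$$

This is well defined because $V[t]$ is consistent. If $t<t'$, then $\mathcal X_{t'}\subseteq\mathcal X_t$, and Lemma 5 gives $Z_{t'}\subseteq Z_t$. Moreover, $Z_t$ is constant on each of the finitely many open intervals of generic numbers above $\frac12$.

The $Z_t$ form a chain of consistent sets, so we can define a valuation $W$ as follows. Put $W(\ell)=\sup\{t\mid\ell\in Z_t\}$ if $\ell$ occurs in the chain, and put $W(a)=\frac12$ if neither $a$ nor $not\ a$ occurs. Every $t$ that is generic for $V$ is generic for $W$, and $W[t]=Z_t$ if in addition $t>\frac12$. By Lemma 2, $W\in S$.

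Now let $t$ be generic for $V$, in a level $i$ of either sign, and let $a$ be an atom in $V[t]$. By (4), some $A\in K_{\ge i}$ has $a\in A$ and $A^-\subseteq V[t]$. By (4) again, every atom of $A$ lies in $F(V)[t]=V[t]$. Thus $A\subseteq V[t]$.

If $i\ge1$, then $A\in\mathcal X_t$, so $A\subseteq Z_t=W[t]$. If $i\le-1$, then $A^*\in K_{\le-i}$ contains $V[t]^*=V[1-t]$ and is therefore an upper bound of $\mathcal X_{1-t}$. Lemma 5 gives $W[1-t]=Z_{1-t}\subseteq A^*$, so again $A\subseteq W[1-t]^*=W[t]$.

In both cases $a\in W[t]$. As all but finitely many $t$ are generic, $V\le W$. $\square$

This completes the proof of Theorem 1. Applying the theorem to the doubling of a set gives a consequence that does not mention programs.

**Corollary 1.** *For every scale $C$, a non-empty closed $C$-ordinal subset of the cube with the 3-ball property is hyperconvex.*

This is special to ordinal sets. In complete metric spaces, the 4-ball property implies the $m$-ball property for all $m$, but the 3-ball property does not (Miesch and Pavón, 2016).

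## 6 Auxiliary atoms

Let $P$ be a program over a finite superset of $\mathcal A$, and write $AS(P)|_{\mathcal A}$ for the set of restrictions of its answer sets to $\mathcal A$. Example 1 shows that such projections need not be balanced. What survives projection is the existence of a least committed valuation, to which every other one can be weakened gradually.

**Definition 6.** *For valuations $V,W$ and $\lambda\in[\frac12,1]$, let $V^W_\lambda(a)$ be the point closest to $V(a)$ in the interval*

$$\big[\min(W(a),1-\lambda),\ \max(W(a),\lambda)\big].$$

*A set $T$ of valuations is centred if it has a member $W$, its centre, such that $V^W_{1/2}=W$ and $V^W_\lambda\in T$ for all $V\in T$ and all $\lambda\in[\frac12,1]$.*

Since $V^W_1=V$, a centred set is contractible. The condition $V^W_{1/2}=W$ says that $W[t]\subseteq V[t]$ for all $t>\frac12$. When it holds, the cuts above $\frac12$ are

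$$V^W_\lambda[t]=V[t]\ \text{ for }t\le\lambda,\qquad V^W_\lambda[t]=W[t]\ \text{ for }t>\lambda.\tag{5}$$

**Proposition 3.** *If $P$ has weights in a scale $C$, then $AS(P)|_{\mathcal A}$ is closed, $C$-ordinal and centred.*

*Proof.* All three properties are preserved by projection, closedness because the cube is compact. So we only need to show that $S=AS(P)$ is centred. By Proposition 1, the results of Section 4 apply to $S$.

By Lemma 5, $J_1(\emptyset)\supseteq\dots\supseteq J_k(\emptyset)$, and $J_i(\emptyset)$ is the least member of $K_i$. Let $W$ be the valuation whose cut throughout level $i\ge1$ is $J_i(\emptyset)$. Then $W\in S$ by Lemma 2, and $W[t]\subseteq V[t]$ for all $V\in S$ and $t>\frac12$. Finally, $V^W_\lambda\in S$ by (5) and Lemma 2. $\square$

For the converse we use *terms*, built from variables and constants in $C$ with $\min$, $\max$ and $x\mapsto1-x$. A program can evaluate a term using one fresh atom $e$ for each subterm:

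- a constant $c$ is given by $\mathbf{c:}\ e\leftarrow$;
- a minimum by $\mathbf{1:}\ e\leftarrow e_1,e_2$;
- a maximum by $\mathbf{1:}\ e\leftarrow e_1$ and $\mathbf{1:}\ e\leftarrow e_2$;
- a complement by $\mathbf{1:}\ e\leftarrow not\ e_1$.

These definitions are acyclic, so they extend each answer set of the rules for the variables in exactly one way. A variable $y$ is made *free*, that is, it ranges over $[0,1]$, by the rules $\mathbf{1:}\ y\leftarrow not\ y'$ and $\mathbf{1:}\ y'\leftarrow not\ y$.

**Proposition 4.** *If $T\subseteq[0,1]^{\mathcal A}$ is closed, $C$-ordinal and centred, then $T=AS(P)|_{\mathcal A}$ for a program $P$ with weights in $C$.*

*Proof.* Let $W$ be the centre. Its values lie in $C$. Otherwise some rescaling $h$ would lower a value $W(\ell)>\frac12$, contradicting $W[t]\subseteq(h\circ W)[t]$ for $t>\frac12$.

The values of the literals can be ordered in only finitely many ways relative to each other and to $C$. Valuations with the same order differ by a $C$-rescaling. Hence there are $U_1,\dots,U_N\in T$, with $N\ge2$ and repetitions allowed, such that $T$ is the union of the sets

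$$T_\sigma=\{h\circ U_\sigma\mid h\text{ a }C\text{-rescaling}\}.$$

Fix $\sigma$. Let $u_1<\dots<u_m$ be the values $U_\sigma(\ell)$ in $(\frac12,1)\setminus C$, and let $[p_s,q_s]$ be the closure of the level of $u_s$. The tuples $(h(u_1),\dots,h(u_m))$ are exactly the non-decreasing tuples in $\prod_s[p_s,q_s]$. These are exactly the tuples of values of the terms

$$\max_{s'\le s}\ \max\big(p_{s'},\min(y_{s'},q_{s'})\big),\qquad s=1,\dots,m,$$

in free variables $y_1,\dots,y_m$. Every value of $h\circ U_\sigma$ is a constant in $C$, some $h(u_s)$, or some $1-h(u_s)$. So $T_\sigma$ is the range of a tuple of terms $(f^\sigma_a)_{a\in\mathcal A}$.

To select $\sigma$, take atoms $x_1,\dots,x_N$. Give each $x_\sigma$ a single rule of weight $1$ whose body consists of all $not\ x_\tau$ with $\tau\ne\sigma$. The resulting equations are $x_\sigma=1-\max_{\tau\ne\sigma}x_\tau$. Their solutions are the tuples in which one $x_\sigma$ has a value $\lambda\ge\frac12$ and all others have the value $1-\lambda$. For such a tuple, the term

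$$z_a=\max_\tau\ \min\big(x_\tau,\max(f^\tau_a,1-x_\tau)\big)$$

evaluates to the point of $[1-\lambda,\lambda]$ closest to $f^\sigma_a$.

Define each $a\in\mathcal A$ by the term $\max(z_a,W(a))$ if $W(a)>\frac12$, by $\min(z_a,W(a))$ if $W(a)<\frac12$, and by $z_a$ otherwise. Let $V\in T_\sigma$ be the value of $f^\sigma$. We have $V(a)\ge W(a)$ in the first case and $V(a)\le W(a)$ in the second, so $a$ always receives the value $V^W_\lambda(a)$. The projection of the resulting program is thus $\{V^W_\lambda\mid V\in T,\ \lambda\in[\frac12,1]\}=T$. $\square$

We say that the atoms outside $\mathcal A$ *can be eliminated* from $P$ if $AS(P)|_{\mathcal A}=AS(P')$ for some program $P'$ over $\mathcal A$, of any size and with any weights. In classical ASP this amounts to checking that the projected answer sets form an antichain, which is a problem in coNP. For PASP, Theorem 1 replaces the search for $P'$ by a condition on four valuations.

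**Proposition 5.** *Given a program $P$ with rational weights and a non-empty subset $\mathcal A$ of its atoms, it is $\Pi_2^P$-complete to decide whether the atoms outside $\mathcal A$ can be eliminated. Hardness holds even if all weights of $P$ are $1$.*

*Proof.* Let $T=AS(P)|_{\mathcal A}$. By Theorem 1 and Proposition 3, elimination is possible iff $T$ is balanced and has the 3-ball property.

*Membership.* If $P$ has $n$ atoms, the iteration that computes the least fixpoint $F_P(V)$ stabilizes within $n$ steps, since at each threshold it is the iteration of a classical definite program. Quantifying over the auxiliary values and these iterates expresses '$V\in T$' by an existential formula of linear real arithmetic of polynomial size. Balance and the 3-ball property are therefore expressed by a $\forall\exists$ sentence of polynomial size. Deciding $\forall\exists$ sentences over the reals with addition, order and rational constants is in $\Pi_2^P$ (Sontag, 1985).

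*Hardness.* Consider a quantified Boolean formula $\Phi=\forall x_1\dots x_n\,\exists y_1\dots y_m\,\varphi$, with $n\ge1$ and $\varphi$ in conjunctive normal form. Read $\varphi$ as a term in free variables $x$ and $y$. Take three further free variables $u,v,z$, and let

$$\begin{aligned}
e(x)&=\min_i\ \max(x_i,1-x_i),\\
f&=\max\big(\tfrac12,\ \min(u,\,e(x),\,\max(z,\varphi))\big),\\
g&=\max\big(\tfrac12,\ \min(v,\,e(x),\,\max(1-z,\varphi))\big).
\end{aligned}$$

Let $P$ evaluate these terms and the complements of $f$ and $g$. The constant $\frac12$ is supplied by $\mathbf{1:}\ w\leftarrow not\ w$, so all weights are $1$. Let $\mathcal A$ consist of the atoms for $x_1,\dots,x_n,f,g$ and for their complements. Then $T$ is the doubling of the set $T_0$ of attainable tuples $(x,f,g)$. It is balanced, and it has the 3-ball property iff $T_0$ does. Note that

$$T_0\subseteq R=\{(x,f,g)\mid\tfrac12\le f\le e(x),\ \tfrac12\le g\le e(x)\}.$$

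Suppose that $\Phi$ is true. Given $x$, round it to a nearest Boolean vector $\hat x$, and choose a Boolean $y$ for which $\varphi(\hat x,y)$ is true. Then $\varphi(x,y)\ge e(x)$, and varying $u$ and $v$ shows that $T_0=R$. The map that moves $f$ and $g$ to the closest points of $[\frac12,e(x)]$ retracts the cube onto $R$ without increasing distances. So $R$ inherits the 3-ball property from the cube.

Suppose instead that $\Phi$ is false, and let $\hat x$ be a Boolean vector for which $\varphi(\hat x,\cdot)$ is unsatisfiable. The tuples $(\hat x,1,\frac12)$ and $(\hat x,\frac12,1)$ belong to $T_0$, as witnessed by $(u,v,z)=(1,0,1)$ and $(0,1,0)$. Their distance is $\frac12$. A tuple in $T_0$ within $\frac14$ of both would have $f=g=\frac34$ and $d(x,\hat x)\le\frac14$. Since $z\le\frac12$ or $1-z\le\frac12$, this forces $\varphi(x,y)\ge\frac34$ for some $y$. Rounding $x$ and $y$ then satisfies every clause, contrary to the choice of $\hat x$. So even the 2-ball property fails. $\square$

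## 7 Related Work

The semantics studied here was introduced by Bauters et al. (2010). Bauters et al. (2015) extended it with classical negation and disjunction and determined the complexity of the main reasoning tasks. For normal programs it coincides with a special case of residuated logic programming. In that setting, the existence and uniqueness of stable models have been studied by Madrid and Ojeda-Aciego (2012) and Cornejo et al. (2018), and the use of a topological fixpoint theorem to obtain existence is known from this work. We are not aware of an earlier description of the sets that can occur as the set of all answer sets.

For finitely many truth values, such questions are studied under the name of realizability. Our canonical program is modelled on the two-valued construction of Eiter et al. (2013). Three-valued realizability has been considered for argumentation formalisms by Linsbichler et al. (2016) and Dvořák et al. (2020). It is related to our setting when all weights are $1$ and $C=\{0,\frac12,1\}$, as $K_1$ is then the family of three-valued stable models (Przymusinski, 1990). With several weights the cuts at different levels constrain one another, which is what Lemmas 3 and 5 capture.

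An algebraic antecedent is the characterization of finite projective Kleene algebras by Bova and Cabrer (2014). It involves joins of pairwise compatible elements, and a retraction that sends a point to the join of the elements below it. The construction of $W$ in Proposition 2 uses the same idea. In their work the order-theoretic conditions are the hypotheses, whereas we have to derive them from distances. We must moreover obtain an antitone operator, which is the role of balance.

On the metric side, it is classical that the fixpoints of a non-expansive self-map of a bounded hyperconvex space form a non-empty hyperconvex set (see Baillon, 1988). The hyperconvexity in Proposition 1 is an instance of this. Descombes (2015) describes the hyperconvex subsets of $\mathbb R^n$ with the supremum metric by inequalities involving arbitrary $1$-Lipschitz functions. Akian et al. (2021) relate hyperconvexity to the fixpoint sets of Shapley operators. The maps in both results need not be expressible by rules. Haettel (2021, 2023) connects the hyperconvexity of order complexes with lattice conditions that resemble Lemma 4 at a single level. Those complexes carry their intrinsic length metric, while our result concerns the given coordinates, which are the atoms of the program.

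## 8 Conclusions

We have determined which sets of valuations are the sets of answer sets of possibilistic normal programs with weights in a given scale. They are the non-empty, closed, ordinal and balanced sets with the 3-ball property, and three cannot be replaced by two. The key step was that invariance under rescaling allows the metric conditions to be applied to individual cuts, from which the rules of a program can be read off. With auxiliary atoms, exactly the closed, ordinal and centred sets can be described. Deciding whether given auxiliary atoms can be eliminated is $\Pi_2^P$-complete.
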